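\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\zero}{{\mathbf 0}}

\title{Sharp Moran-type bounds for the amplification of selection in structured Wright-Fisher populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a two-type Wright-Fisher model on an arbitrary weighted directed graph in which no site makes up more than a fraction $1/K$ of any parental pool. This covers every pattern of migration between demes of size at least $K$. One advantageous mutant is placed uniformly at random, and we ask how far its fixation probability can exceed the value $1-q$ of an infinite well-mixed population. For a constant selective advantage $s>0$ we show that there is a finite critical size $K_c(s)$ such that no graph exceeds $1-q$ when $K\ge K_c(s)$, and that $K_c(s)\sim 3/(8s^2)$ as $s\to0$. When $s\to0$ and $Ks/\log K\to\infty$, the largest possible relative gain is $\bigl((1-\frac83Ks^2)_+^2+o(1)\bigr)/(8Ks)^2$, and mainland-island populations achieve it. For a fixed $2\times2$ game, played within each parental pool, in which the mutant strategy is strictly dominant, we find the optimal fixation probability up to $o(1/K)$ and give an explicit condition under which it equals $1-q$ for all large $K$.
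\end{abstract}

\section{Introduction}

The probability that a single advantageous mutant takes over a population is one of the basic quantities of evolutionary theory. In a large well-mixed Wright-Fisher population, a mutant of relative fitness $\lambda>1$ succeeds with probability close to $1-q$, where $q\in(0,1)$ solves $q=e^{-\lambda(1-q)}$ \cite{fisher,haldane}. Moran \cite{moran} obtained bounds for finite populations from exponential sub- and supermartingales. Chumley, Aydogmus, Matzavinos and Roitershtein \cite{camr} carried his method over to the frequency-dependent model of Imhof and Nowak \cite{IN} and established the limit $1-q$ for a dominant strategy. They also point to the expectation that formulas of this kind persist in many structured populations.

It is natural to ask whether a population structure can improve on the well-mixed value. Maruyama \cite{maruyama} found that, under weak selection, migration which preserves the mutant frequency has no effect. Lieberman, Hauert and Nowak \cite{LHN} discovered that other structures, called \emph{amplifiers}, do raise the fixation probability. For the Birth-death Moran process it can be brought arbitrarily close to one \cite{galanis,pavlo}. For the death-Birth Moran process amplifiers exist \cite{allen}, but their effect is bounded \cite{tkadlec}.

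Less is known about Wright-Fisher populations, although they are the natural model for serial transfer experiments \cite{APGB}. When demes exchange migrants rarely, a star of demes can amplify selection \cite{MLB,AB}. When migration is frequent, Abbara and Bitbol \cite{AB} showed, within a branching process approximation, that no graph is an amplifier. Theirs is the work closest to the present one. The approximation treats mutant lineages as independent, so it does not decide what happens for a given deme size when the number of demes and the migration rates are arbitrary.

Our goal is to find the best that any structure can do. For a constant advantage $s$ we prove that the value $1-q$ cannot be exceeded once the deme size reaches a critical value $K_c(s)$, however rare or asymmetric migration may be. One might expect the critical size to be of order $1/s$, the scale on which selection overcomes drift within a deme. It is much larger: $K_c(s)\sim3/(8s^2)$ as $s\to0$. For small $s$ and deme sizes between $s^{-1}\log(1/s)$ and $K_c(s)$, and large compared with the former, we determine the optimal gain asymptotically. We also treat games with a dominant strategy. The main tool is a version of Moran's method in which the exponent varies from site to site and has a quadratic term.

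Section~\ref{model} defines the model. Section~\ref{results} presents the results, and Section~\ref{conclusion} summarizes their biological content and what remains open. All proofs are in Section~\ref{proofs}.

\section{Mathematical model}
\label{model}

Let $V$ be a set of $N$ sites, each occupied by one individual. Generation $t$ is described by $X_t\in\{0,1\}^V$, where $1$ stands for the mutant strategy $A$ and $0$ for the resident strategy $B$. A \emph{structure} is a stochastic matrix $W=(W_{vu})_{v,u\in V}$. The entry $W_{vu}$ is the share of site $u$ in the pool from which the next occupant of $v$ is drawn. Thus the mutant frequency in that pool is $(WX_t)_v$.

The members of a pool play against one another the game
\[
\begin{array}{c|cc} &A&B\\ \hline A&a&b\\ B&c&d\end{array}
\]
With selection parameter $w$, the fitnesses of $A$ and $B$ in a pool with mutant frequency $y$ are
\[
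f(y)=1-w+w\bigl(ay+b(1-y)\bigr),\qquad g(y)=1-w+w\bigl(cy+d(1-y)\bigr).
\]
Given $X_t$, the coordinates of $X_{t+1}$ are independent, and
\begin{equation}
\label{chain}
P\bigl(X_{t+1}(v)=1\,\big|\,X_t\bigr)=\xi\bigl((WX_t)_v\bigr),\qquad \xi(y)=\frac{yf(y)}{yf(y)+(1-y)g(y)}.
\end{equation}
If all entries of $W$ equal $1/N$, this is the model of \cite{IN,camr}, except that we do not exclude self-interaction. Throughout the paper $A$ is strictly dominant:

\begin{assume}
\label{assume1}
$w\in(0,1]$, $a>c>0$ and $b>d>0$.
\end{assume}

Let $r_0>1$ and $r$ be the minimum and the maximum of $f/g$ on $[0,1]$, and let $\lambda=f(0)/g(0)$. \emph{Constant selection} is the case $f/g\equiv1+s$, in which $r_0=r=\lambda=1+s$.

Write $\zero$ and $\one$ for the two absorbing states. Let $p(W)$ be the probability of reaching $\one$ from a single mutant at a uniformly chosen site. For an integer $K\ge1$, let $\cW_K$ be the set of all structures, on any number of sites, whose entries are at most $1/K$. We study
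\[
\Pi(K)=\sup\{p(W):W\in\cW_K\},
\]
which is a nonincreasing function of $K$. The class $\cW_K$ contains two standard families.
\begin{itemize}
\item Demes of sizes $K_j\ge K$ with an arbitrary backward migration matrix $M$. Here $W_{vu}=M_{ij}/K_j$ for $v$ in deme $i$ and $u$ in deme $j$.
\item Unweighted graphs, directed or not, in which each site has at least $K$ possible parents.
\end{itemize}

Let $q=q(\lambda)$ be the root in $(0,1)$ of $q=e^{-\lambda(1-q)}$, and put
\[
G(\theta)=\lambda(1-e^{-\theta}),\qquad h=-\log q=\lambda(1-q),\qquad m=\lambda q.
\]
Then $G(h)=h$ and, by concavity, $G'(h)=m<1$. Finally, $(k_n)_{n\ge0}$ denotes the number of mutants in one isolated deme of size $K$, so that given $k_n$ the variable $k_{n+1}$ is binomial with parameters $K$ and $\xi(k_n/K)$. Its fixation probability from $k_0=1$ is denoted by $p_K$.

\section{Results and discussion}
\label{results}

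Section~\ref{prelim} states the central result and explains its relation to Moran's method. Section~\ref{general} gives bounds that hold for every $K$, and Section~\ref{method} gives the criterion behind our sharp upper bounds. The sharp results are stated in Section~\ref{sharp}.

\subsection{Preliminary discussion}
\label{prelim}

\begin{theorem}[Summary for constant selection]
\label{summary}
For every $s>0$ there is an integer $K_c(s)$ such that
\[
\Pi(K)>1-q\quad\text{for }K<K_c(s),\qquad \Pi(K)=1-q\quad\text{for }K\ge K_c(s).
\]
Moreover, $s^2K_c(s)\to3/8$ as $s\to0$.
\end{theorem}

This follows from the monotonicity of $\Pi$ and from Theorems~\ref{crude}, \ref{games} and~\ref{threshold} below.

For $\zeta>0$ define
\[
\Lambda_\zeta(y)=-\log\bigl(1-(1-e^{-\zeta})\xi(y)\bigr),\qquad \xi_\zeta(y)=e^{\Lambda_\zeta(y)-\zeta}\,\xi(y).
\]
These are minus the logarithmic Laplace transform, and the exponentially tilted mean, of a Bernoulli variable with mean $\xi(y)$. Their derivatives at $y=0$ are $G(\zeta)$ and $G'(\zeta)$. Moran's upper bound rests on an inequality $\Lambda_\zeta(y)\le\zeta y$. If $W$ is doubly stochastic, this inequality makes $e^{-\zeta|X_t|}$ a submartingale, where $|X|$ is the number of mutants.

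For a general $W$ the exponent has to depend on the site, and then two effects compete. Informally, under weak constant selection, let a site have exponent $h+x/K$. Since $G$ is concave, the deviation from $h$ lowers the average exponent by an amount proportional to $x^2$. This is the suppression found in \cite{AB}. On the other hand, if $x>\frac23Ks^2$ then $\Lambda_{h+x/K}$ is convex near zero, and the site can gain up to $x-\frac23Ks^2$ in the same units. The maximum of $x-x^2$ is $\frac14$. A net gain therefore requires $\frac23Ks^2<\frac14$, that is, $Ks^2<\frac38$.

\subsection{Bounds for an arbitrary deme size}
\label{general}

A \emph{mainland-island structure} consists of $L$ islands with $K$ sites each and a mainland with $N_0$ sites, where $N_0$ is a multiple of $K$. It has two parameters $\mu,\nu\in(0,1)$. A mainland row of $W$ spreads mass $1-\mu$ uniformly over the mainland and mass $\mu$ uniformly over all island sites. An island row spreads mass $1-\nu$ uniformly over its own island and mass $\nu$ uniformly over the mainland. Such a structure belongs to $\cW_K$. Graphs made of a hub and islands were used for the death-Birth process in \cite{allen}.

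For $\kappa>0$ let
\[
U_\kappa(k)=E\Bigl[\exp\Bigl(-\kappa\sum_{n\ge0}k_n\Bigr)\,\Big|\,k_0=k\Bigr].
\]

\begin{proposition}
\label{lower}
Let $K\ge1$, $\theta_0\in(0,h)$, $\varphi\in(0,1)$ and $\kappa=\frac{1-\varphi}{\varphi}\bigl(G(\theta_0)-\theta_0\bigr)$. For every $\varepsilon>0$ there are arbitrarily large mainland-island structures $W\in\cW_K$ with
\[
p(W)\ge(1-\varphi)(1-e^{-\theta_0})+\varphi\bigl(1-U_\kappa(1)\bigr)-\varepsilon .
\]
\end{proposition}

\begin{remark}
All our lower bounds on $\Pi(K)$ come from this proposition. Hence the theorems remain true if the supremum is restricted to irreducible reversible structures made of demes of size exactly $K$, with $N$ larger than any prescribed number. In particular, the gains that we find are not an effect of a small total population.
\end{remark}

\begin{theorem}
\label{crude}
Let $K\ge2$ and $\lambda_K=\max\bigl\{r,\,K\log\bigl(1+\frac r{K-1}\bigr)\bigr\}$. Then
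\[
\max\Bigl\{1-q,\frac1K\Bigr\}\le\max\{1-q,p_K\}\le\Pi(K)\le1-q(\lambda_K)\le2(r-1)+\frac1{K-1}.
\]
The lower bounds also hold for $K=1$, so that $\Pi(1)=1$.
\end{theorem}

Under constant selection, then, no structure does much better than Haldane's $2s$ plus the neutral fixation probability in one deme. The theorem gives $\Pi(K)\sim1/K$ when $K\to\infty$ and $Ks\to0$. It also gives $K_c(s)=2$ whenever $2\log(2+s)\le1+s$, which holds for $s\ge1.52$. For small $s$, however, $\lambda_K>1+s$ for every $K$, and a finer method is needed.

\subsection{Moran's method with site-dependent exponents}
\label{method}

Fix $K$, a number $y_0\in(0,\frac12]$ and a compact interval $J\subset(0,\infty)$. For $\theta\ge0$ let $\zeta=\zeta(\theta)$ be the point of $J$ nearest to $\theta$, and define
\begin{align*}
\cL(\theta)&=G(\zeta)+(\theta-\zeta)G'(\zeta),\\
\cM(\theta)&=\sup_{0<y\le y_0}\Bigl[\frac{\Lambda_\zeta(y)+(\theta-\zeta)\xi_\zeta(y)-\cL(\theta)y}{y^2}+\frac{\theta}{K^3}\Bigr]_+ .
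\end{align*}
The next result reduces a bound over all structures to an inequality in one real variable.

\begin{proposition}
\label{upper}
For $y_0\in(0,\frac12]$ and $C\ge1$ there is a constant $C_1=C_1(y_0,C)$ with the following property. Suppose that $\lambda\le C$, $K\ge C_1$, $\omega\in(0,1)$, $K(1-\omega)\ge C_1\log K$, and
\begin{equation}
\label{hyp}
\xi_\zeta(y)\le\omega y,\qquad G'(\zeta)\ge e^{-C(1-\omega)}\qquad\text{for all }\zeta\in J,\ y\in[0,y_0].
\end{equation}
If there are $c_0>0$ and $\theta_*$ such that
\begin{equation}
\label{criterion}
\cL(\theta)-\theta+\frac{\cM(\theta)}{K(1-\omega^2)}\le-c_0(\theta-\theta_*)\qquad\text{for all }\theta\ge0,
\end{equation}
then $\Pi(K)\le1-e^{-\theta_*}$.
\end{proposition}

The conclusion has no error term. This is what allows us to prove the exact equality $\Pi(K)=1-q$.

\subsection{Sharp results for large demes}
\label{sharp}

First we keep the game and the selection parameter fixed, as in \cite{camr}. Put
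\[
\gamma=\Bigl(\log\frac fg\Bigr)'(0)=\frac{w(a-b)}{1-w+wb}-\frac{w(c-d)}{1-w+wd},\qquad \gamma_*=\frac{\lambda(1+q)}2-1 .
\]
Note that $\gamma_*=\frac h2\coth\frac h2-1>0$.

\begin{theorem}
\label{games}
Let Assumption~\ref{assume1} hold, with $a,b,c,d,w$ fixed.
\begin{itemize}
\item[(i)] If $\gamma<\gamma_*$, then $\Pi(K)=1-q$ for all sufficiently large $K$.
\item[(ii)] If $\gamma\ge\gamma_*$, then, as $K\to\infty$,
\[
\Pi(K)=1-q+\frac{qh(\gamma-\gamma_*)}{(1-m)(1-m^2)}\cdot\frac1K+o\Bigl(\frac1K\Bigr).
\]
\end{itemize}
\end{theorem}

Constant selection has $\gamma=0$ and falls under (i). The next theorem locates the critical size and measures the amplification below it.

\begin{theorem}
\label{threshold}
Assume constant selection.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$ there is $s_0>0$ such that $\Pi(K)=1-q$ whenever $s<s_0$ and $Ks^2\ge\frac38+\varepsilon$.
\item[(ii)] If $s\to0$, $K\to\infty$ and $Ks/\log K\to\infty$, then
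\[
\frac{\Pi(K)}{1-q}=1+\frac{\bigl(1-\frac83Ks^2\bigr)_+^2+o(1)}{64K^2s^2}.
\]
\end{itemize}
\end{theorem}

The proof exhibits an asymptotically optimal structure. When in addition $Ks^2\to0$, half of the population lives on the islands, each island sends on average one migrant to the mainland every eight generations, and the flow in the opposite direction is very small.

\subsection{Numerical example}

The example in \cite{camr} has $(a,b,c,d)=(4,2,3,1)$ and $w=0.3$. Here $\lambda=1.3$, $q\approx0.577$, $\gamma_*\approx0.025$ and $\gamma\approx-0.138$. For large $K$, no structure in $\cW_K$ exceeds $1-q\approx0.423$. Raising $a$ to $5$ leaves $q$ unchanged but gives $\gamma\approx0.092$. Now $1-q$ can be exceeded for every $K$, and $K\bigl(\Pi(K)-1+q\bigr)$ tends to approximately $0.2$. For constant selection with $s=0.01$, the leading-order expression $3/(8s^2)$ for the critical size is $3750$.

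\section{Conclusion}
\label{conclusion}

For a uniformly placed advantageous mutant in the model \eqref{chain}, the results have the following meaning.
\begin{enumerate}
\item Under constant selection, the classical value $1-q$ is an upper bound for every migration pattern between sufficiently large demes.
\item For a small advantage $s$, amplifiers exist up to deme sizes of about $3/(8s^2)$. Their relative effect is at most of order $(Ks)^{-2}$ once $Ks\gg\log K$.
\item A dominant strategy whose advantage grows fast enough with its frequency ($\gamma>\gamma_*$) can be amplified at every deme size.
\end{enumerate}
We have not determined $\Pi(K)$ sharply when $s\to0$ and $Ks$ lies between order one and order $\log K$. There Theorem~\ref{crude} gives it within a factor $2+o(1)$. We also do not know whether $\Pi(K)=1-q$ for large $K$ in the borderline case $\gamma=\gamma_*$.

\section{Proofs}
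\label{proofs}

The results are proved in the order in which they were stated.

\subsection{Proof of Proposition~\ref{lower}}

We need a weighted form of Moran's lower bound; compare \cite{moran,maruyama,camr}.

\begin{lemma}
\label{moranlemma}
Suppose that $\pi W=\pi$ and $0<\pi_v\le\log r_0$ for all $v$. Then the probability of reaching $\zero$ from $X$ is at most $e^{-\pi\cdot X}$.
\end{lemma}

\begin{proof}
For $0<\zeta\le\log r_0$ and $0<y<1$,
\[
\frac{1-e^{-\zeta y}}{e^{-\zeta y}-e^{-\zeta}}\le\frac{\zeta y}{\zeta(1-y)e^{-\zeta}}\le\frac{\xi(y)}{1-\xi(y)}.
\]
Hence $\xi(y)\ge(1-e^{-\zeta y})/(1-e^{-\zeta})$, that is, $\Lambda_\zeta(y)\ge\zeta y$. It follows that $E(e^{-\pi\cdot X_{t+1}}|X_t)\le e^{-\pi\cdot WX_t}=e^{-\pi\cdot X_t}$, and optional stopping gives the claim.
\end{proof}

Take $\kappa'\in(0,\kappa)$ and $\eta>0$. By the definition of $\kappa$ we can choose $\mu\in(0,1)$ with
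\begin{equation}
\label{strict}
\theta_0<(1-\mu)G(\theta_0),\qquad \kappa'<\mu\,\frac{1-\varphi}{\varphi}\,G(\theta_0).
\end{equation}
Let $U=(U_{\kappa'}+\eta)/(1+\eta)$, so that $U\le U(0)=1$. The Markov property gives $E(U_{\kappa'}(k_1)|k_0=k)=e^{\kappa'k}U_{\kappa'}(k)$. Therefore
\[
E\bigl(U(k_1)\,\big|\,k_0=k\bigr)<e^{\kappa'k}U(k),\qquad 1\le k\le K.
\]
The pool frequency of an island with $k$ mutants is within $\nu$ of $k/K$. By continuity we can fix $\nu$ so small that, whatever the state of the other sites, the next mutant count $k'$ of this island satisfies
\begin{equation}
\label{island}
EU(k')\le e^{\kappa'k}U(k),\qquad 0\le k\le K.
\end{equation}

Let $N_0=K\lceil L(1-\varphi)/\varphi\rceil$. For a state $X$ with $n$ mutants on the mainland and $k^{(i)}$ on island $i$, put
\[
F(X)=e^{-\theta_0n}\prod_{i=1}^LU(k^{(i)}).
\]
The pool frequency $y$ of the mainland satisfies $N_0y\ge(1-\mu)n+\mu\frac{1-\varphi}\varphi\sum_ik^{(i)}$. Fix an integer $n_*$. On the set $\{|X|\le n_*\}$ we have $y\to0$ uniformly as $L\to\infty$, and so $\xi(y)\ge(\lambda-o(1))y$. By \eqref{strict}, for large $L$ the next mainland count $n'$ satisfies
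\[
Ee^{-\theta_0n'}\le\exp\bigl(-N_0(1-e^{-\theta_0})\xi(y)\bigr)\le\exp\Bigl(-\theta_0n-\kappa'\sum_ik^{(i)}\Bigr).
\]
Together with \eqref{island} and conditional independence, this shows that $F(X_t)$ is a supermartingale until $|X_t|$ exceeds $n_*$. The probability of extinction before that time is thus at most $F(X_0)$.

The matrix $W$ is reversible with respect to the weights $\nu/N_0$ on the mainland and $\mu/(LK)$ on the islands. The ratio of these weights has a positive finite limit as $L\to\infty$. By Lemma~\ref{moranlemma}, extinction from a state with $|X|>n_*$ has probability at most $e^{-c_1n_*}$, where $c_1>0$ does not depend on $L$ or $n_*$.

From any state other than $\zero$, the chain reaches $\one$ in two steps with positive probability. It is therefore absorbed almost surely, and
\[
\liminf_{L\to\infty}p(W)\ge(1-\varphi)(1-e^{-\theta_0})+\varphi\bigl(1-U(1)\bigr)-e^{-c_1n_*}.
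\]
Let $n_*\to\infty$. Since $U(1)\to U_\kappa(1)$ as $\eta\downarrow0$ and $\kappa'\uparrow\kappa$, the proposition follows. \qed

\subsection{Proof of Theorem~\ref{crude}}

Letting $\varphi\to0$ and $\theta_0\to h$ in Proposition~\ref{lower} gives $\Pi(K)\ge1-q$. Letting $\varphi\to1$ and using $U_\kappa(1)\le1-p_K$ gives $\Pi(K)\ge p_K$. Also $p_K\ge1/K$, because $(k_n)$ is a bounded submartingale.

For the upper bound, note that $\xi(y)\le ry/(1+(r-1)y)$ and that the right-hand side is increasing. Driving the two chains by the same uniform variables, as in \cite{camr}, we may assume constant selection with $s=r-1$.

We use the discrete ancestral selection graph of \cite{GS}. In every generation, let each site $v$ draw a geometric number of potential parents, with values in $\{1,2,\dots\}$ and mean $r$, independently from row $v$ of $W$. Declare the new occupant a mutant if at least one of them is a mutant. This reproduces \eqref{chain}, since all of them are residents with probability $(1-y)/(1+sy)=1-\xi(y)$.

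Let $\mathcal A_0=V$, and let $\mathcal A_{n+1}$ be the set of potential parents of $\mathcal A_n$. A mutant at $u$ has descendants after $n$ generations with probability $P(u\in\mathcal A_n)$. Hence $p(W)\le b_n:=E|\mathcal A_n|/N$ for every $n$.

The function $\psi(y)=-\log(1-\xi(y))=\log(1+sy)-\log(1-y)$ has a second derivative that changes sign at most once, from negative to positive. So on $(0,1/K]$ we have $\psi(y)/y\le\max\{\psi'(0),K\psi(1/K)\}=\lambda_K$. Consequently,
\[
P(u\notin\mathcal A_{n+1}\,|\,\mathcal A_n)=\prod_{v\in\mathcal A_n}\bigl(1-\xi(W_{vu})\bigr)\ge\exp\Bigl(-\lambda_K\sum_{v\in\mathcal A_n}W_{vu}\Bigr).
\]
Average over $u$ and $\mathcal A_n$. The rows of $W$ sum to one, so Jensen's inequality gives $b_{n+1}\le1-e^{-\lambda_Kb_n}$. Thus $\limsup b_n\le1-q(\lambda_K)$.

Finally, $\lambda=h/(1-e^{-h})\ge1+h/2$ shows that $1-q(\lambda)\le h\le2(\lambda-1)$ for every $\lambda>1$. It remains to observe that $K\psi(1/K)\le s+1+\frac1{2(K-1)}$. \qed

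\subsection{Proof of Proposition~\ref{upper}}

We bound from below the probability that the mutant does not fix. In each step we tilt the chain so that it becomes subcritical, and we use a cutoff to keep all pool frequencies below $y_0$.

Fix $W\in\cW_K$ and put
\[
\tau=\frac{1-\omega}4,\qquad \Gamma=e^{-K\tau y_0/16},\qquad \rho=e^{-K\tau^2y_0/8}.
\]
Since $K\ge C_1$ and $K\tau\ge\frac14C_1\log K$, we can choose $C_1\ge2$ so large that
\begin{equation}
\label{consts}
\begin{gathered}
\frac1K\le\frac{y_0}8,\qquad \frac{2+8C}{\tau^2}\le K^2,\qquad \Gamma\le K^{-6},\\
\frac{32\,\Gamma}{y_0^2}\le K^{-3},\qquad \Bigl(1+\frac1K\Bigr)\rho\le e^{-4C\tau}.
\end{gathered}
\end{equation}
For $\zeta\in J$, \eqref{hyp} gives $e^{-4C\tau}\le G'(\zeta)=\lambda e^{-\zeta}\le\omega$, and hence $\tau\le\zeta\le2C$. Also
\[
G(\zeta)-\zeta G'(\zeta)=G'(\zeta)(e^\zeta-1-\zeta)\ge e^{-C}\tau^2/2.
\]
Increasing $C_1$ if necessary, we obtain
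\begin{equation}
\label{Llow}
\cL(\theta)\ge K^{-2}+e^{-4C\tau}\theta,\qquad\theta\ge0.
\end{equation}

We use two auxiliary functions. The cutoff $\Delta$ equals $1$ on $[0,(1-\tau/2)y_0]$, equals $0$ on $[y_0,1]$, and is linear in between. The convex function
\[
\chi(y)=\Gamma\bigl(e^{K\tau(y-y_0/2)/2}-1\bigr)_+
\]
will pay for the cutoff. It vanishes on $[0,y_0/2]$ and is at least $1/(2\Gamma)$ on $[3y_0/4,1]$. For $X\in\{0,1\}^V$ write $Y_v=(WX)_v$ and $D(X)=\prod_v\Delta(Y_v)$.

In the next two lemmas $y\in[0,y_0]^V$, and $Q$ is a product measure on $\{0,1\}^V$ with means $z_u\le(1-\tau)y_u$. We write $Q[\,\cdot\,]$ for expectation. We use Harris's inequality \cite{harris}: under a product measure, any two nondecreasing functions are nonnegatively correlated.

\begin{lemma}
\label{cutoff}
Let $R=\sum_vQ(Y_v>3y_0/4)$. Then $-\log Q[D]\le2R/\tau$. The probability measure $\widetilde Q=D\,Q/Q[D]$ satisfies $\widetilde Q[\Psi]\le Q[\Psi]$ for every nondecreasing $\Psi$, and
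\[
\sum_u\bigl(z_u-\widetilde Q[X(u)]\bigr)\le4R/\tau^2 .
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $Q[\Delta(Y_v)]\ge1-\frac{1-\tau}{1-\tau/2}\ge\tau/2$. Harris's inequality gives $Q[D]\ge\prod_vQ[\Delta(Y_v)]$. The first claim now follows from $-\log x\le(1-x)/x$. The second claim is Harris's inequality, because $D$ is nonincreasing.

Let $D^u$ be the value of $D$ after $X(u)$ has been set to $1$, and let $D_v=\prod_{v'\ne v}\Delta(Y_{v'})$. Then
\[
z_u-\widetilde Q[X(u)]=z_u\,Q[D-D^u]/Q[D].
\]
Setting $X(u)$ to $1$ raises $Y_v$ by at most $W_{vu}\le y_0/8$. The function $\Delta$ is constant on $[0,7y_0/8]$ and has Lipschitz constant $2/(\tau y_0)$. Changing one factor at a time, we get
\[
D-D^u\le\frac2{\tau y_0}\sum_vW_{vu}\,1_{\{Y_v>3y_0/4\}}\,D_v .
\]
By Harris's inequality,
\[
Q\bigl[1_{\{Y_v>3y_0/4\}}D_v\bigr]\le Q(Y_v>3y_0/4)\,Q[D_v],\qquad Q[D]\ge\frac\tau2\,Q[D_v].
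\]
Summing over $u$ and using $\sum_uW_{vu}z_u\le y_0$ proves the last claim.
\end{proof}

\begin{lemma}
\label{tail}
For every $v$,
\[
Q[\chi(Y_v)]\le\sum_uW_{vu}\bigl(\rho\,\chi(y_u)+16\,\Gamma y_0^{-2}y_u^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $\bar y=(Wy)_v$. By convexity it suffices to bound the left-hand side by $\rho\chi(\bar y)+16\Gamma y_0^{-2}\bar y^2$. Since $KW_{vu}\le1$,
\[
Q\bigl[e^{K\tau Y_v/2}\bigr]\le\exp\bigl(K(e^{\tau/2}-1)(1-\tau)\bar y\bigr)\le\exp\Bigl(\frac{K\tau}2\Bigl(1-\frac\tau2\Bigr)\bar y\Bigr).
\]
If $\bar y\ge y_0/2$, this gives $Q[\chi(Y_v)]\le\rho(\chi(\bar y)+\Gamma)$, which is enough.

Suppose that $\bar y<y_0/2$. Wherever $\chi(Y_v)>0$ we have
\[
\sum_{u\ne u'}W_{vu}W_{vu'}X(u)X(u')\ge Y_v\Bigl(Y_v-\frac1K\Bigr)\ge\frac{y_0^2}8 .
\]
For $u\ne u'$, independence gives $Q[X(u)X(u')e^{K\tau Y_v/2}]\le z_uz_{u'}e^\tau Q[e^{K\tau Y_v/2}]$. Therefore
\[
Q[\chi(Y_v)]\le8y_0^{-2}e^\tau\bar y^2\,\Gamma e^{K\tau(\bar y-y_0/2)/2}\le16\,\Gamma y_0^{-2}\bar y^2.\qedhere
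\]
\end{proof}

For vectors $\alpha\in[K^{-2},\infty)^V$ and $\beta\in[0,\infty)^V$ define
\[
\Psi_{\alpha,\beta}(X)=\sum_v\Bigl(\alpha_v\bigl(Y_v+\chi(Y_v)\bigr)+\beta_vY_v^2\Bigr),\qquad F_{\alpha,\beta}=D\,e^{-\Psi_{\alpha,\beta}}.
\]
Put $\hat\alpha=\alpha W$, $\hat\beta=\beta W$ and $\theta_u=\hat\alpha_u+\hat\beta_u/K$, and define new vectors by
\begin{equation}
\label{recursion}
\alpha'_u=\cL(\theta_u),\qquad\beta'_u=\omega^2\hat\beta_u+\cM(\theta_u).
\end{equation}
By \eqref{Llow}, $\alpha'_u\ge K^{-2}$. The following lemma takes the place of Moran's submartingale inequality.

\begin{lemma}
\label{step}
For every state $X$ we have $E\bigl(F_{\alpha,\beta}(X_1)\,\big|\,X_0=X\bigr)\ge F_{\alpha',\beta'}(X)$.
\end{lemma}

\begin{proof}
Let $y=WX$. If some $y_u$ exceeds $y_0$, the right-hand side is zero. Otherwise let $\zeta_u=\zeta(\theta_u)$, and let $Q$ be the product measure with means $z_u=\xi_{\zeta_u}(y_u)\le\omega y_u$. The law of $X_1$ has density $\exp\sum_u\bigl(\zeta_uX_1(u)-\Lambda_{\zeta_u}(y_u)\bigr)$ with respect to $Q$.

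Write $\Psi=\Psi_{\alpha,\beta}$ and $I=-\log E(F_{\alpha,\beta}(X_1)|X_0=X)$. Inside expectations, $Y_v$ now stands for $(WX_1)_v$. Jensen's inequality under $\widetilde Q$ gives
\[
I\le\sum_u\Lambda_{\zeta_u}(y_u)-\log Q[D]-\sum_u\zeta_u\widetilde Q[X_1(u)]+\widetilde Q[\Psi].
\]
The differences $z_u-\widetilde Q[X_1(u)]$ are nonnegative and $\zeta_u\le2C$. So Lemma~\ref{cutoff} and \eqref{consts} yield
\begin{equation}
\label{Ibound}
I\le\sum_u\bigl(\Lambda_{\zeta_u}(y_u)-\zeta_uz_u\bigr)+Q[\Psi]+K^2R .
\end{equation}
Since $\chi\ge1/(2\Gamma)$ on $[3y_0/4,1]$ and $\alpha_v\ge K^{-2}$,
\[
K^2R\le2\Gamma K^4\sum_v\alpha_vQ[\chi(Y_v)]\le\frac1K\sum_v\alpha_vQ[\chi(Y_v)].
\]
By Lemma~\ref{tail}, \eqref{consts}, \eqref{Llow} and $\hat\alpha_u\le\theta_u$,
\[
\Bigl(1+\frac1K\Bigr)\sum_v\alpha_vQ[\chi(Y_v)]\le\sum_u\bigl(\cL(\theta_u)\chi(y_u)+K^{-3}\theta_uy_u^2\bigr).
\]
For the remaining terms of $\Psi$, note that $Q[Y_v]=(Wz)_v$ and
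\[
Q[Y_v^2]\le(Wz)_v^2+\sum_uW_{vu}^2z_u\le\sum_uW_{vu}\Bigl(z_u^2+\frac{z_u}K\Bigr).
\]
Hence $\sum_v\bigl(\alpha_vQ[Y_v]+\beta_vQ[Y_v^2]\bigr)\le\sum_u(\theta_uz_u+\omega^2\hat\beta_uy_u^2)$. Substituting these bounds into \eqref{Ibound}, we find
\[
I\le\sum_u\Bigl(\Lambda_{\zeta_u}(y_u)+(\theta_u-\zeta_u)z_u+\bigl(K^{-3}\theta_u+\omega^2\hat\beta_u\bigr)y_u^2+\cL(\theta_u)\chi(y_u)\Bigr).
\]
By the definition of $\cM$, this is at most $\Psi_{\alpha',\beta'}(X)$. Since $D\le1$, the lemma follows.
\end{proof}

To finish the proof, start from $\alpha^0\equiv1$, $\beta^0\equiv0$ and iterate \eqref{recursion}. Denote the resulting objects by $\alpha^n$, $\beta^n$, $\theta^n$ and $F_n$, and let a bar denote the average over sites.

Let $e_u$ be the state with a single mutant at $u$. Its pool frequencies are $W_{vu}\le1/K$, so $F_n(e_u)\ge e^{-\theta^n_u}$. Moreover, $F_0\le1$ and $F_0(\one)=0$. Applying Lemma~\ref{step} $n$ times gives
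\[
P(X_n\ne\one\,|\,X_0=e_u)\ge E\bigl(F_0(X_n)\,\big|\,X_0=e_u\bigr)\ge e^{-\theta^n_u}.
\]
Averaging over $u$ and using Jensen's inequality, we obtain
\begin{equation}
\label{final}
\frac1N\sum_uP(X_n=\one\,|\,X_0=e_u)\le1-\exp\bigl(-\overline{\theta^n}\,\bigr).
\end{equation}
The left-hand side increases to $p(W)$.

Because the rows of $W$ sum to one, $\hat\alpha$ and $\hat\beta$ have the same averages as $\alpha$ and $\beta$. Let
\[
\mathcal E_n=\overline{\alpha^n}+\frac{\overline{\beta^n}}{K(1-\omega^2)}\ge0 .
\]
By \eqref{recursion} and \eqref{criterion},
\[
\mathcal E_{n+1}-\mathcal E_n=\frac1N\sum_u\Bigl(\cL(\theta^n_u)-\theta^n_u+\frac{\cM(\theta^n_u)}{K(1-\omega^2)}\Bigr)\le-c_0\bigl(\overline{\theta^n}-\theta_*\bigr).
\]
As $\mathcal E_n$ is bounded below, $\liminf\overline{\theta^n}\le\theta_*$. Now \eqref{final} gives $p(W)\le1-e^{-\theta_*}$. \qed

\subsection{Proof of Theorem~\ref{games}}

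From $\xi(y)=\lambda y+\lambda(\gamma+1-\lambda)y^2+O(y^3)$ we get
\[
\Lambda_h(y)=hy+\sigma y^2+O(y^3),\qquad\xi_h(y)=my+O(y^2),
\]
where $\sigma=h(\gamma+1-\lambda)+h^2/2=h(\gamma-\gamma_*)$.

\medskip\noindent\emph{Upper bound.}
Fix $\eta>0$ with $\omega:=m+\eta<1$. The functions $\Lambda_\zeta(y)$ and $\xi_\zeta(y)$ are smooth in $(\zeta,y)$. We can therefore choose $y_0$ and a nondegenerate interval $J$ centered at $h$ such that
\[
\xi_\zeta(y)\le\omega y,\qquad\Lambda_\zeta(y)\le G(\zeta)y+(\sigma+\eta/2)y^2\qquad(\zeta\in J,\ y\le y_0).
\]
Then \eqref{hyp} holds with a constant $C\ge\lambda$ that does not depend on $K$. For $\theta\in J$ and large $K$,
\[
\cL(\theta)=G(\theta)\le h+m(\theta-h),\qquad\cM(\theta)\le(\sigma+\eta)_+ .
\]
For $\theta\notin J$, the distance $|\theta-h|$ is bounded away from zero. Since $G$ is strictly concave, there are $c_2,C_2>0$, independent of $K$ and $\theta$, such that
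\[
\cL(\theta)\le h+m(\theta-h)-c_2|\theta-h|,\qquad\cM(\theta)\le C_2|\theta-h|.
\]
Thus for large $K$ the inequality \eqref{criterion} holds with
\[
c_0=1-m,\qquad\theta_*=h+\frac{(\sigma+\eta)_+}{K(1-m)(1-\omega^2)}.
\]
Proposition~\ref{upper} gives $\Pi(K)\le1-q+q(\theta_*-h)$. If $\sigma<0$, take $\eta<-\sigma$. Then $\theta_*=h$, and (i) follows from Theorem~\ref{crude}. If $\sigma\ge0$, letting $\eta\to0$ gives the upper bound in (ii).

\medskip\noindent\emph{Lower bound.}
By Theorem~\ref{crude} we may assume that $\sigma>0$, and it suffices to estimate $p_K$. Let $Q_\zeta$ be the law of $(k_n)$, started at $1$, when $\xi$ is replaced by $\xi_\zeta$. Multiplying the one-step likelihood ratios shows that every path from $1$ that ends at $0$ satisfies
\begin{equation}
\label{tilt}
P(\text{path})=e^{-\zeta}\exp\Bigl(-\sum_{n\ge0}\bigl[K\Lambda_\zeta(k_n/K)-\zeta k_n\bigr]\Bigr)\,Q_\zeta(\text{path}).
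\end{equation}
Fix $\eta\in(0,\sigma)$ and an integer $T$. For large $K$ and $k\le\sqrt K$ we have $K\Lambda_h(k/K)-hk\ge(\sigma-\eta)k^2/K$. By Lemma~\ref{moranlemma}, extinction after exceeding $\sqrt K$ has probability at most $r_0^{-\sqrt K}$. Hence
\[
1-p_K\le r_0^{-\sqrt K}+q\,Q_h\Bigl[\exp\Bigl(-\frac{\sigma-\eta}K\sum_{n\le T}k_n^2\Bigr)\Bigr].
\]
Under $Q_h$, the vector $(k_n)_{n\le T}$ converges in law to the first generations of a branching process $(Z_n)$ with $Z_0=1$ and Poisson offspring of mean $m$. By Fatou's lemma,
\[
\liminf_{K\to\infty}K(p_K-1+q)\ge q(\sigma-\eta)\sum_{n\le T}EZ_n^2 .
\]
The recursion $EZ_{n+1}^2=m^2EZ_n^2+m^{n+1}$ gives $\sum_{n\ge0}EZ_n^2=\frac1{(1-m)(1-m^2)}$. Letting $T\to\infty$ and $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{threshold}}

Consider a sequence along which $s\to0$, $K\to\infty$, $Ks/\log K\to\infty$ and $\frac23Ks^2\to x_0\in[0,\infty)$. We prove two statements.
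\begin{itemize}
\item[(a)] If $x_0>\frac14$, then eventually $\Pi(K)=1-q$.
\item[(b)] If $\ell:=\frac14-x_0\ge0$, then $\displaystyle\Pi(K)=1-q+\frac{\ell^2+o(1)}{2K^2s}$.
\end{itemize}
Part (i) follows from (a), applied to $K=\lceil(\frac38+\varepsilon)s^{-2}\rceil$, and the monotonicity of $\Pi$. Part (ii) then follows from (i) and (b) by passing to subsequences, since $1-q\sim2s$.

From $1+s=h/(1-e^{-h})$ we get $h=2s-\frac23s^2+O(s^3)$, and $1-m=h-s\sim s$. Let $J=[h-1/K,h+1/K]$. For $\zeta=h+j/K\in J$ put $\tilde s=1-G'(\zeta)=1-me^{-j/K}$. Then, uniformly in $|j|\le1$,
\begin{equation}
\label{stilde}
\tilde s=s+\frac{j-x_0+o(1)}K\sim s .
\end{equation}
A direct computation gives
\begin{equation}
\label{explicit}
\Lambda_\zeta(y)=\log\frac{1+sy}{1-\tilde sy},\qquad\xi_\zeta(y)=\frac{(1-\tilde s)y}{1-\tilde sy},\qquad G(\zeta)=s+\tilde s.
\end{equation}
Write $\theta=h+x/K$. The function $\cL$ is continuously differentiable, is affine on each side of $J$, and has second derivative $-1+o(1)$ on $J$. Hence, uniformly in $x$,
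\begin{equation}
\label{Lexp}
\cL(\theta)-\theta=-(1-m)\frac xK-(1+o(1))\frac{H(x)}{2K^2},
\end{equation}
where
\[
H(x)=\max_{|j|\le1}(2jx-j^2)=\begin{cases}x^2,&|x|\le1,\\2|x|-1,&|x|>1.\end{cases}
\]

\medskip\noindent\emph{Upper bound.}
Fix $y_0\in(0,\frac14]$ and let $\omega=1-(1-2y_0)s$. By \eqref{stilde} and \eqref{explicit}, the hypotheses of Proposition~\ref{upper} up to and including \eqref{hyp} eventually hold with $C=4$. For $y\le y_0$ and $\zeta\in J$ we eventually have
\[
\Lambda_\zeta(y)-G(\zeta)y\le\Bigl(\frac{\tilde s^2-s^2}2+s^3y_0\Bigr)y^2,\qquad\xi_\zeta(y)-G'(\zeta)y=(1+o(1))\,sy^2 .
\]
Since $\theta-\zeta=(x-j)/K$, it follows from \eqref{stilde} that, uniformly in $\theta\ge0$,
\[
\cM(\theta)\le\frac sK\Bigl[x-x_0+\tfrac32x_0y_0+o(1)(1+|x|)\Bigr]_+ .
\]
Also $1-\omega^2\sim2(1-2y_0)s$. Given $\eta\in(0,\frac1{15}]$, we can therefore choose $y_0$ so small that eventually, for all $\theta\ge0$,
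\begin{equation}
\label{Phi}
\cL(\theta)-\theta+\frac{\cM(\theta)}{K(1-\omega^2)}\le-(1-m)\frac xK+\frac{\Phi_\eta(x)}{2K^2},
\end{equation}
where
\[
\Phi_\eta(x)=(1+\eta)\bigl[x-x_0+\eta(1+|x|)\bigr]_+-(1-\eta)H(x)\le\Phi_0(x)+5\eta(1+|x|).
\]

Suppose that $x_0>\frac14$. Since $H(x)\ge x-\frac14$, we have $\Phi_0(x)<0$ for $x\ne0$. Moreover, $\Phi_0(x)\le1-|x|$ for $|x|\ge1$. So for small $\eta$ we have $\Phi_\eta\le0$ on $\{|x|\ge\frac18\}$. On $\{|x|\le\frac18\}$ the positive part in $\Phi_\eta$ vanishes, and again $\Phi_\eta\le0$. Thus \eqref{criterion} holds with $c_0=1-m$ and $\theta_*=h$. Together with Theorem~\ref{crude}, this proves (a).

Now suppose that $\ell=\frac14-x_0\in[0,\frac14]$. Taking $j=-\ell$ and $j=\frac12-\ell$ in the definition of $H$ gives
\[
-H(x)\le2\ell x+\ell^2,\qquad x-x_0-H(x)\le2\ell x+\ell^2 .
\]
Hence $\Phi_0(x)\le2\ell x+\ell^2$. We also have $\Phi_0(x)\le2\ell x+1-|x|$ for $|x|\ge1$. Using the first bound for $|x|\le2$ and the second for $|x|>2$, we obtain
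\[
\Phi_\eta(x)\le2\ell x+\ell^2+15\eta\qquad\text{for all }x.
\]
By \eqref{Phi}, the inequality \eqref{criterion} holds with
\[
c_0=1-m-\frac\ell K\sim s,\qquad\theta_*=h+\frac{\ell^2+15\eta}{2K^2c_0}.
\]
Since $\eta$ can be taken arbitrarily small, this proves the upper bound in (b).

\medskip\noindent\emph{Lower bound.}
By Theorem~\ref{crude} we may assume that $\ell>0$. Put
\[
\theta_0=h-\frac\ell K,\qquad\theta_1=h+\frac{\frac12-\ell}K,
\]
and define $\varphi\in(0,1)$ by
\[
(1-\varphi)\bigl(G(\theta_0)-\theta_0\bigr)+\varphi\bigl(G(\theta_1)-\theta_1\bigr)=0.
\]
Then the constant in Proposition~\ref{lower} is $\kappa=\theta_1-G(\theta_1)$. Both $\theta_0$ and $\theta_1$ lie in $J$, where $\cL=G$. Since $Ks\to\infty$, \eqref{Lexp} shows first that $\varphi\to2\ell$, and then that
\begin{equation}
\label{loss}
(1-\varphi)\theta_0+\varphi\theta_1=h-\frac{\ell(\frac12-\ell)+o(1)}{2K^2s}.
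\end{equation}
Here we used the identity $(1-2\ell)\ell^2+2\ell(\frac12-\ell)^2=\ell(\frac12-\ell)$.

It remains to estimate $U_\kappa(1)$. Take $\zeta=\theta_1$, so that $\tilde s-s\sim1/(4K)$ by \eqref{stilde}. From \eqref{explicit},
\[
K\Lambda_\zeta(k/K)-G(\zeta)k\ge\delta k^2\quad(0\le k\le K),\qquad\delta:=\frac{\tilde s^2-s^2}{2K}\sim\frac s{4K^2}.
\]
Fix $t_0>0$, and let $T=\lfloor t_0/s\rfloor$ and $S=\sum_{n\le2T}k_n^2$. Only paths that end at $0$ contribute to $U_\kappa(1)$. Since $\kappa-\zeta=-G(\zeta)$, \eqref{tilt} gives
\begin{equation}
\label{Ubound}
U_\kappa(1)\le e^{-\theta_1}Q_\zeta\bigl[e^{-\delta S}\bigr]\le e^{-\theta_1}\bigl(1-\delta Q_\zeta[S]+\delta^2Q_\zeta[S^2]\bigr).
\end{equation}

We estimate the two moments using $(1-\tilde s)y\le\xi_\zeta(y)\le y$. The lower inequality gives $Q_\zeta[k_n]\ge(1-\tilde s)^n$ and
\[
Q_\zeta[k_{n+1}^2]\ge\varrho\,Q_\zeta[k_n^2]+(1-\tilde s)^{n+1},
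\]
where $\varrho=(1-1/K)(1-\tilde s)^2=1-(2+o(1))s$. Therefore
\[
Q_\zeta[S]\ge\sum_{i=0}^T\varrho^i\sum_{n=0}^T(1-\tilde s)^n=\frac{(1-e^{-2t_0})(1-e^{-t_0})+o(1)}{2s^2}.
\]
By the upper inequality, the conditional factorial moment of $k_{n+1}$ of order $i$ is at most $k_n^i$. Induction on $i$ gives $Q_\zeta[k_n^i]=O((n+1)^{i-1})$ for $i\le4$, with absolute constants. By the Cauchy-Schwarz inequality, $Q_\zeta[S^2]=O(T^5)$. Hence
\[
\delta^2Q_\zeta[S^2]=O\bigl(K^{-4}s^{-3}\bigr)=o\bigl(K^{-2}s^{-1}\bigr).
\]
As $t_0$ is arbitrary, \eqref{Ubound} yields $U_\kappa(1)\le e^{-\theta_2}$ with
\[
\theta_2=\theta_1+\frac{1+o(1)}{8K^2s}.
\]

Both $\theta_0$ and $\theta_2$ equal $h+O(1/K)$, and $q\to1$. Proposition~\ref{lower} and \eqref{loss} now give
\begin{align*}
\Pi(K)&\ge(1-\varphi)(1-e^{-\theta_0})+\varphi(1-e^{-\theta_2})\\
&=1-q+q\bigl((1-\varphi)\theta_0+\varphi\theta_2-h\bigr)+O(K^{-2})\\
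&=1-q+\frac{\frac\ell2-\ell(\frac12-\ell)+o(1)}{2K^2s}=1-q+\frac{\ell^2+o(1)}{2K^2s}.
\end{align*}
This proves (b) and completes the proof of the theorem. \qed

\end{document}
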